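# A Short Proof of the Optimal Bounds for Online no-Substitution $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online no-substitution clustering, each point must be accepted or rejected as a center when it arrives. Moshkovitz determined how many centers a constant approximation requires. For constant $k\ge2$ and random order, the answer is $\Theta(\log n)$ if the number of points $n$ is unknown and $\Theta(1)$ if it is known. The two upper bounds were proved by two different algorithms, each analyzed by an induction that merges optimal clusters.

We derive both from one selection rule and two short lemmas, using no probabilistic inequality beyond Markov's and the union bound. The approximation factor becomes independent of $k$, with $O(k\log\frac{2n}{k})$ centers for unknown $n$ and $O(k\log k)$ centers for known $n$. The proof works for every distance with a triangle-type inequality. We also prove the remaining cases of Moshkovitz's classification, including the lower bounds.

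## 1. Introduction

Center-based clustering summarizes a dataset by a few of its points. An *offline* algorithm sees all the data before it chooses them. In the *online no-substitution setting* of Hess and Sabato (2020), it sees one point at a time and can select a point only at that moment. Their example is recruitment for a clinical trial, where a patient who has left cannot be called back and a treatment cannot be undone.

Moshkovitz (2021) showed that the price of this restriction depends on two things: whether the order is random, and whether the length of the stream is known. Most of the work in that result goes into the two upper bounds for random order and $k\ge2$. In this paper we prove them together, by one short argument.

### 1.1 The online framework

Let $X$ be a dataset of $n$ points in Euclidean space, with repeated points treated as distinct elements, and let $d(x,y)=\|x-y\|^2$. For nonempty $Y\subseteq X$ define
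$$\mathrm{cost}(Y,S)=\sum_{y\in Y}\min_{z\in S}d(y,z),\qquad \mathrm{opt}_k(Y)=\min_{S\subseteq Y,\ |S|\le k}\mathrm{cost}(Y,S).$$
The empty set of centers has infinite cost.

The points arrive as $x_1,\dots,x_n$, and we write $X_t=\{x_1,\dots,x_t\}$. Before seeing $x_{t+1}$, the algorithm decides permanently whether $x_t$ joins its set $S$ of centers. It should achieve $\mathrm{cost}(X,S)=O(\mathrm{opt}_k(X))$ with $|S|$ as small as possible.

### 1.2 Our contribution

**The landscape.** We give a self-contained proof of the following theorem.

**Theorem 1 (Moshkovitz, 2021).** *For constant $k$, the number of centers necessary and sufficient for a constant approximation is as follows.*

| | random order, $n$ known | random order, $n$ unknown | arbitrary order, $n$ known | arbitrary order, $n$ unknown |
|---|---|---|---|---|
| $k=1$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log n)$ |
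| $k\ge2$ | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(n)$ | $\Theta(n)$ |

The new part is the proof of the two random-order upper bounds for $k\ge2$. For the other bounds we use Moshkovitz's algorithms and hard datasets, with minor changes.

**One rule for both upper bounds.** Each point receives a random label, and is taken unless a nearby earlier point has a much smaller label. If $n$ is known, we also skip the first $n/(50k)$ points. The analysis does not separate large clusters from small ones, merge clusters, use induction on $k$, or show that a sample represents the data. A reader interested only in this argument needs Sections 2 and 4.1 and Appendix A.3.

**Dependence on $k$.** The shorter proof also gives better bounds. The table compares guarantees for random order at constant success probability.

| | $n$ | approximation | centers |
|---|---|---|---|
| Moshkovitz (2021) | known | $\exp(O(k\log k))$ | $O(k^5)$ |
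| Hess, Moshkovitz and Sabato (2021) | known | $O(1)$ | $O(k\log^2k)$ |
| Theorem 8 | known | $O(1)$ | $O(k\log k)$ |
| Moshkovitz (2021) | unknown | $\exp(O(k\log k))$ | $O(k\log\frac{2n}k)$ |
| Theorem 13 | unknown | $O(1)$ | $O(k\log\frac{2n}k)$ |

### 1.3 Related work

For known $n$, Moshkovitz (2021) clusters one sample, sets distance thresholds from a second sample, and then takes both near and far points. For unknown $n$, she uses a deterministic algorithm based on farthest-first traversal.

Hess, Moshkovitz and Sabato (2021) obtained the first approximation factor independent of $k$ for general data in random order. They run a three-phase procedure at several scales and analyze it with truncated cost estimates and linear bin divisions. Their factor stays constant for every failure probability $\delta$, whereas we work at the fixed confidence of Theorem 1. For arbitrary order, Bhattacharjee and Moshkovitz (2021) give an $O(k^3)$-approximation whose number of centers depends on a complexity measure of the data. Like us, they cluster every prefix offline.

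Our rule draws on ideas from facility location. Meyerson (2001) opens a facility at $x$ when its distance to the open facilities exceeds $fu_x$, where $f$ is the opening cost and $u_x$ is uniform in $(0,1)$. Liberty, Sriharsha and Sviridenko (2016) apply this to $k$-means by searching for a suitable $f$. Huang and Jiang (2026) use a threshold proportional to the arrival time, and analyze each optimal cluster through its first point. Our labels act as artificial arrival times and are used in a similar way.

The closest rule we know is an offline one, due to Czumaj, Gao, Jiang, Krauthgamer and Veselý (2024); see also An, Norouzi-Fard and Svensson (2015). They open a point whose random label is the smallest in a ball around it, and follow chains of decreasing labels. A second sampling rule controls the length of these chains. We make the radius proportional to the label and require a constant-factor gap between labels, so our chains shrink geometrically.

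We count centers by backwards analysis (Seidel, 1993), as Moshkovitz does for unknown $n$. Skipping a prefix and then accepting an element if it belongs to a solution for the elements seen so far is a standard pattern in secretary problems; see Kesselheim, Radke, Tönnis and Vöcking (2013).

## 2. Preliminaries

We assume $n\ge k$ and use Moshkovitz's success criterion.

**Definition 2.** An algorithm is an *$a$-approximation* if on every dataset $\mathrm{cost}(X,S)\le a\cdot\mathrm{opt}_k(X)$ with probability at least $0.9$. For random order, the probability is over both the algorithm's coins and a uniformly random ordering. For arbitrary order, the guarantee must hold for every ordering fixed in advance.

The upper bounds use only that $d$ is nonnegative and symmetric, that $d(x,x)=0$, and that for a constant $D\ge1$
$$d(x,z)\le D\big(d(x,y)+d(y,z)\big)\qquad\text{for all }x,y,z.\tag{1}$$
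Squared Euclidean distance satisfies (1) with $D=2$. We need the following standard consequences.

**Lemma 3.** *Let $C$ be a nonempty finite set of points and let $\mu$ be any point.*

*(a) $\sum_{x\in C}\sum_{y\in C\setminus\{x\}}d(x,y)\le 2D(|C|-1)\,\mathrm{cost}(C,\mu)$.*

*(b) If $y$ is uniform in $C$, then $\mathbb E\,\mathrm{cost}(C,y)\le 2D\,\mathrm{cost}(C,\mu)$.*

*(c) $\mathrm{opt}_k(Y)\le 2D\,\mathrm{opt}_k(X)$ for every nonempty $Y\subseteq X$.*

*Proof.* For (a), sum $d(x,y)\le D(d(x,\mu)+d(y,\mu))$ over all ordered pairs of distinct elements. Dividing by $|C|$ gives (b). For (c), apply (b) to each nonempty intersection of $Y$ with an optimal cluster of $X$, and choose the best center in each intersection. ∎

## 3. The case of $k=1$

By Lemma 3(b), a uniformly random point is a good single center. Such a point is easy to obtain if the order is random or $n$ is known. Otherwise, one can sample from blocks of geometrically growing length.

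**Claim 4.** *Let $k=1$. If the order is random or $n$ is known, one center suffices for a $20D$-approximation. For arbitrary order, unknown $n$ and any integer $c\ge2$, at most $1+\lceil\log_c n\rceil$ centers suffice for a $40cD$-approximation.*

This trade-off is tight.

**Theorem 5.** *Let $k=1$, $c\ge1$ and $q=\lceil12c\rceil+2$. For every $n$ there is a stream of $n$ points on which every $c$-approximation for arbitrary order that is not given $n$ takes at least $\frac12\log_q n$ centers with probability at least $0.8$.*

The stream consists of groups of identical points, each much larger than all earlier groups together. It could end after any group, so each group needs a center. Both proofs are in Appendix A.1.

## 4. The case of $k\ge2$

For arbitrary order, taking all the points is optimal up to a constant factor. The reason is that each new point can be far from everything before it (Appendix A.2).

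**Claim 6.** *Let $k\ge2$ and $c\ge1$. For every $n$ there is a stream of $n$ points on which every $c$-approximation for arbitrary order, even one given $n$, takes at least $(n-1)/2$ centers with probability at least $0.8$.*

For the rest of this section the order is random.

### 4.1 Random order and known $n$

Give each point $x$ an independent *label* $u_x$, uniform in $(0,1)$. The algorithm draws $u_x$ when $x$ arrives. Equivalently, the labels are attached to the points in advance, independently of the order. They are distinct with probability one.

**Definition 7.** Let $f\ge0$. A point $y$ *blocks* a point $x$ *at scale $f$* if
$$u_y<\frac{u_x}{2D}\qquad\text{and}\qquad d(x,y)\le f u_x .$$
Let $U(Y,f)$ be the set of points of $Y$ that no point of $Y$ blocks at scale $f$.

An unblocked point stays unblocked when other points are removed or the scale is lowered:
$$Y\cap U(Y',f')\subseteq U(Y,f)\qquad\text{whenever }Y\subseteq Y'\text{ and }f\le f'.\tag{2}$$

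> **Algorithm 1** (parameters: an integer $s\ge0$ and a real $\beta\ge1$)
>
> For $t=1,2,\dots$:
> 1. Receive $x_t$, draw its label, and store both.
> 2. Compute any $f_t$ with $\mathrm{opt}_k(X_t)\le kf_t\le\beta\,\mathrm{opt}_k(X_t)$.
> 3. If $t>s$ and $x_t\in U(X_t,f_t)$, take $x_t$ as a center.

Any earlier point can block $x_t$, whether or not it was taken. For constant $k$, exhaustive search performs step 2 in polynomial time with $\beta=1$. For larger $k$, one can use the cost found by a deterministic offline $\beta$-approximation.

**Theorem 8.** *Run Algorithm 1 with $s=\lfloor n/(50k)\rfloor$ on a dataset in random order. With probability at least $0.9$, it takes at most $25+100Dk\ln(50k)$ centers and has cost at most $150D^3\beta\cdot\mathrm{opt}_k(X)$.*

The proof rests on two lemmas about the labels. Neither involves the arrival order. The first says that few points are unblocked, because a point is usually blocked by the lowest-labeled other point of its optimal cluster.

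**Lemma 9.** *For every fixed nonempty $Y\subseteq X$,*
$$\mathbb E\,\big|U\big(Y,\mathrm{opt}_k(Y)/k\big)\big|\le4Dk.$$

The second says that the unblocked points contain a good solution. Moving from a point to its blocker, then to that point's blocker, and so on, leads to a nearby unblocked point.

**Lemma 10.** *For every fixed $f\ge0$ there is a set $W\subseteq U(X,f)$ of at most $k$ points, determined by the labels, with*
$$\mathbb E\,\mathrm{cost}(X,W)\le2D^2\big(\mathrm{opt}_k(X)+kf\big).$$

By Lemma 9, the $t$-th point is taken with probability $O(k/t)$. By (2), if $f$ bounds all the $f_t$, then each point of $W$ is unblocked when it arrives. Since $W$ has at most $k$ points and does not depend on the order, it probably avoids the skipped prefix. This gives the following claim.

**Claim 11.** *If the order is random and $s\le n/(50k)$, then with probability at least $0.9$ the output $S$ of Algorithm 1 satisfies*
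$$|S|\le25\sum_{t=s+1}^n\min\Big\{1,\frac{4Dk}t\Big\}\qquad\text{and}\qquad\mathrm{cost}(X,S)\le150D^3\beta\cdot\mathrm{opt}_k(X).$$

Theorem 8 follows by bounding the sum. The full proofs are in Appendix A.3.

### 4.2 Random order and unknown $n$

An algorithm that is not given $n$ must be prepared for the stream to end at any time. This forces a logarithmic number of centers.

**Theorem 12.** *Let $k\ge2$ and $c\ge1$. For every $n$ there is a dataset of $n$ points on which every $c$-approximation for random order that is not given $n$ takes at least $\frac{k-1}4\log_{40}\frac nk$ centers with probability at least $0.7$.*

On Moshkovitz's dataset of rapidly growing numbers, a good solution for a prefix must contain its $k-1$ largest points. We apply this at geometrically spaced times, between which most of these points change (Appendix A.4).

The matching upper bound is Claim 11 with $s=0$.

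**Theorem 13.** *Run Algorithm 1 with $s=0$, which requires no knowledge of $n$, on a dataset in random order. With probability at least $0.9$, it takes at most $25k+100Dk\ln\frac nk$ centers and has cost at most $150D^3\beta\cdot\mathrm{opt}_k(X)$.*

At least one center is always necessary, so the results of Sections 3 and 4 give every entry of Theorem 1.

## 5. General cost function

All our upper bounds are proved under the assumptions on $d$ in Section 2. They therefore hold for $k$-median in any metric space, where $D=1$, and for the $p$-th power of any metric, $p\ge1$, where $D=2^{p-1}$.

The lower bounds require the space to contain suitable points, and Moshkovitz's assumptions suffice.

- Theorem 5 holds if there are points $p_0,p_1,\dots$ with $1\le d(p_i,p_j)\le(i-j)^2$ for $i\ne j$. This includes $d(p_i,p_j)=|i-j|$.
- Claim 6 and Theorem 12 hold if, for all $L$ and $n$, there are points $v_1,\dots,v_n$ whose consecutive distances are positive and satisfy $d(v_{i+1},v_i)\ge L\,d(v_i,v_{i-1})$.

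For $k$-means, take $p_i=i$ and $v_i=(L+1)^i$ on the real line, with $L\ge1$. The appendix proves the lower bounds under these general assumptions.

## 6. Conclusion

Both random-order upper bounds come from one harmonic sum. The $t$-th point is taken with probability $O(k/t)$, and knowing $n$ lets the sum start at about $n/(50k)$. For unknown $n\ge2k$, Theorems 12 and 13 determine the number of centers up to a factor independent of $k$, at an approximation factor that is also independent of $k$. For known $n$, we do not know whether $O(k\log k)$ can be lowered to $O(k)$.

## References

- H.-C. An, A. Norouzi-Fard and O. Svensson. Dynamic facility location via exponential clocks. *SODA*, 2015.
- R. Bhattacharjee and M. Moshkovitz. No-substitution $k$-means clustering with adversarial order. *ALT*, 2021. arXiv:2012.14512.
- A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer and P. Veselý. Fully-scalable MPC algorithms for clustering in high dimension. *ICALP*, 2024. arXiv:2307.07848.
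- T. Hess, M. Moshkovitz and S. Sabato. A constant approximation algorithm for sequential random-order no-substitution $k$-median clustering. *NeurIPS*, 2021. arXiv:2102.04050.
- T. Hess and S. Sabato. Sequential no-substitution $k$-median-clustering. *AISTATS*, 2020. arXiv:1905.12925.
- Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. arXiv:2607.10564, 2026.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. *ESA*, 2013.
- E. Liberty, R. Sriharsha and M. Sviridenko. An algorithm for online $k$-means clustering. *ALENEX*, 2016. arXiv:1412.5721.
- A. Meyerson. Online facility location. *FOCS*, 2001.
- M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. *ALT*, PMLR 132:892–930, 2021. arXiv:1908.06818.
- R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, Springer, 1993.

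## Appendix A. Proofs of the main results

The lower bounds use two auxiliary claims from Appendix B. The upper bounds use neither.

### A.1 Both orders, $k=1$

**Proof of Claim 4.** For random order, take $x_1$. For known $n$, take the point at a uniformly random position. In both cases the center is uniform in $X$, so Lemma 3(b) and Markov's inequality give the factor $20D$.

In the remaining case, split the positions into blocks $B_0=\{1\}$ and $B_j=\{c^{j-1}+1,\dots,c^j\}$ for $j\ge1$. When a block begins, choose one of its positions uniformly, and take the point that arrives there, if any. This uses at most $1+\lceil\log_cn\rceil$ centers.

Let $c^j\le n<c^{j+1}$. The block $B_j$ is complete, and $|B_j|\ge c^j/2>n/(2c)$. By Lemma 3(b), its center alone has expected cost at most
$$\frac1{|B_j|}\sum_{y\in X}\mathrm{cost}(X,y)\le4cD\,\mathrm{opt}_1(X).$$
Markov's inequality finishes the proof. ∎

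**Proof of Theorem 5.** Let $x_t=p_{\lceil\log_q t\rceil}$, with the points $p_i$ of Section 5. Fix $1\le j\le\log_qn$, and consider the stream that ends at time $q^j$. It has at most $q^i$ copies of each $p_i$, so the center $p_j$ costs at most
$$\sum_{i=1}^j i^2q^{j-i}\le q^{j-1}\sum_{i\ge1}i^22^{1-i}=12q^{j-1}.$$
A set of centers with no copy of $p_j$ costs at least $(q-1)q^{j-1}>12c\,q^{j-1}$.

Up to time $q^j$, the algorithm behaves identically on this stream and on the full one. So it takes a copy of $p_j$ with probability at least $0.9$. The same holds for $j=0$, since a one-point stream needs a center. Apply Claim 14 to these $\lfloor\log_qn\rfloor+1$ events. ∎

### A.2 Arbitrary order, $k\ge2$

**Proof of Claim 6.** Present the points $v_1,\dots,v_n$ of Claim 15 in this order. For $2\le t\le n$, compare this stream with $v_1,\dots,v_t$ followed by $n-t$ copies of $v_1$. On the second stream, the centers $v_1,v_t$ cost at most $n\Delta_{t-1}$, while omitting $v_t$ costs more than $cn\Delta_{t-1}$.

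The two streams have the same length and agree up to time $t$. Hence the algorithm takes $v_t$ with probability at least $0.9$ on the first stream too. Apply Claim 14. ∎

### A.3 Random order, $k\ge2$: upper bounds

We use an elementary fact twice. In a fixed set of $m$ points, the lowest-labeled point is uniformly distributed, and its label has mean $1/(m+1)$. All optimal clusterings below are fixed independently of the labels.

**Proof of Lemma 9.** Put $f=\mathrm{opt}_k(Y)/k$, and assume first that $f>0$. Let $C$ be an optimal cluster of $Y$, with center $\mu$ and $|C|\ge2$. Fix $x\in C$, and let $y$ be the lowest-labeled point of $C\setminus\{x\}$. If $x\in U(Y,f)$, then $y$ does not block $x$, so
$$u_x\le2Du_y\qquad\text{or}\qquad fu_x<d(x,y).\tag{3}$$
The label $u_x$ is uniform and independent of $(y,u_y)$. Therefore
$$\Pr\big(x\in U(Y,f)\big)\le2D\,\mathbb E u_y+\frac{\mathbb E\,d(x,y)}f=\frac{2D}{|C|}+\frac1{f(|C|-1)}\sum_{z\in C\setminus\{x\}}d(x,z).$$
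Summing over $x\in C$ and using Lemma 3(a),
$$\mathbb E\,|C\cap U(Y,f)|\le2D+\frac{2D\,\mathrm{cost}(C,\mu)}f .$$
This also holds when $|C|=1$. Summing over the at most $k$ clusters gives at most $2Dk+2D\,\mathrm{opt}_k(Y)/f=4Dk$.

If $f=0$, then by (1) all distances within a cluster vanish. The second event in (3) is then impossible, and the same calculation gives $2Dk$. ∎

**Proof of Lemma 10.** Going through the points by increasing label, we assign to each $x\in X$ a point $w(x)\in U(X,f)$ with
$$d(x,w(x))\le2Dfu_x.\tag{4}$$
If $x\in U(X,f)$, put $w(x)=x$. Otherwise let $y$ be its lowest-labeled blocker, and put $w(x)=w(y)$. Since $2Du_y<u_x$, the point $w(y)$ is already defined, and
$$d(x,w(x))\le D\big(d(x,y)+d(y,w(y))\big)\le D(fu_x+2Dfu_y)\le2Dfu_x .$$

For each optimal cluster $C$ of $X$, with center $\mu$, let $y$ be its lowest-labeled point and put $w(y)$ into $W$. By (1), (4) and Lemma 3(b),
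$$\mathbb E\,\mathrm{cost}(C,w(y))\le D\,\mathbb E\,\mathrm{cost}(C,y)+2D^2f\,|C|\,\mathbb Eu_y\le2D^2\,\mathrm{cost}(C,\mu)+2D^2f .$$
Sum over the clusters. ∎

**Proof of Claim 11.** *Number of centers.* Let $U_t=U(X_t,\mathrm{opt}_k(X_t)/k)$. By (2), $x_t$ is taken only if $x_t\in U_t$. The labels and the unordered set $X_t$ determine $U_t$, and conditioned on them $x_t$ is uniform in $X_t$. Since the labels are independent of $X_t$, Lemma 9 gives
$$\Pr(x_t\text{ is taken})\le\frac{\mathbb E|U_t|}t\le\frac{4Dk}t .$$
Thus $\mathbb E|S|\le\sum_{t=s+1}^n\min\{1,4Dk/t\}$. By Markov's inequality, the bound on $|S|$ fails with probability at most $1/25$.

*Cost.* Put $f=2D\beta\,\mathrm{opt}_k(X)/k$. By Lemma 3(c), $f_t\le f$ for every $t$. Lemma 10 gives a set $W\subseteq U(X,f)$ with
$$\mathbb E\,\mathrm{cost}(X,W)\le2D^2(1+2D\beta)\,\mathrm{opt}_k(X)\le6D^3\beta\,\mathrm{opt}_k(X).$$
So $\mathrm{cost}(X,W)$ exceeds $150D^3\beta\,\mathrm{opt}_k(X)$ with probability at most $1/25$.

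If $x_t\in W$, then $x_t\in U(X_t,f_t)$ by (2). Hence $W\subseteq S$ unless a point of $W$ is among the first $s$ arrivals. The set $W$ has at most $k$ points and is independent of the order, so this exception has probability at most $ks/n\le1/50$.

The three failure probabilities add up to at most $0.1$. ∎

**Proof of Theorems 8 and 13.** For $s=\lfloor n/(50k)\rfloor$, the sum in Claim 11 is at most
$$1+4Dk\ln\frac n{s+1}\le1+4Dk\ln(50k).$$
For $s=0$, bounding each of the first $k$ terms by $1$ shows that it is at most $k+4Dk\ln(n/k)$. ∎

### A.4 Random order, $k\ge2$, unknown $n$: lower bound

**Proof of Theorem 12.** Let $X=\{v_1,\dots,v_n\}$ be as in Claim 15. For $Y\subseteq X$ with $|Y|\ge k$, let $T(Y)$ consist of the $k-1$ points of $Y$ with the largest indices.

We first show that every $S\subseteq Y$ with $\mathrm{cost}(Y,S)\le c\,\mathrm{opt}_k(Y)$ contains $T(Y)$. Let $m$ be the $k$-th largest index in $Y$. The centers $T(Y)\cup\{v_m\}$ give $\mathrm{opt}_k(Y)\le n\Delta_m$. By Claim 15, each $v_i$ with $i>m$ is at distance more than $cn\Delta_m$ from every other point of $X$. So no point of $T(Y)$ can be omitted.

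Let $J=\lfloor\log_{40}(n/k)\rfloor$. Put $t_j=40^jk$ for $0\le j\le J$, and $t_{-1}=0$. Let $A_j$ be the event that at least $(k-1)/2$ centers are taken at times in $(t_{j-1},t_j]$.

Condition on $X_{t_j}=Y$. The first $t_j$ arrivals are then a uniformly random ordering of $Y$. The algorithm is not given $n$, so it behaves on them as it does on the dataset $Y$. It therefore takes all of $T(Y)$ with probability at least $0.9$.

Under the same conditioning, each point of $T(Y)$ arrives by time $t_{j-1}$ with probability at most $1/40$. By Markov's inequality, more than half of them do so with probability at most $1/20$. Hence $\Pr(A_j)\ge0.85$.

By Claim 14, with probability at least $0.7$ at least half of $A_0,\dots,A_J$ occur. Their time intervals are disjoint, so the algorithm then takes at least
$$\frac{(k-1)(J+1)}4\ge\frac{k-1}4\log_{40}\frac nk$$
centers. ∎

## Appendix B. Auxiliary claims

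**Claim 14.** *If each of $m$ events has probability at least $1-\delta$, then with probability at least $1-2\delta$ at least $m/2$ of them occur.*

*Proof.* The expected number of events that fail is at most $\delta m$. Apply Markov's inequality. ∎

**Claim 15.** *Under the second assumption of Section 5, for all $c\ge1$ and $n$ there are points $v_1,\dots,v_n$ such that, with $\Delta_i=\max_{a,b\le i}d(v_a,v_b)$,*
$$d(v_i,v_j)>cn\,\Delta_{i-1}\qquad\text{for all }j<i.$$

*Proof.* Use the assumption with $L=2D^2(cn+2)$, and write $g_i=d(v_i,v_{i-1})>0$. The case $i=2$ holds because $\Delta_1=0$.

We show by induction that $\Delta_i\le2Dg_i$ for $i\ge2$. This is clear for $i=2$. For $i\ge3$, the induction hypothesis gives
$$\Delta_{i-1}\le\frac{2Dg_i}L\le g_i,$$
so (1) yields $\Delta_i\le D(g_i+\Delta_{i-1})\le2Dg_i$.

Finally, let $i\ge3$ and $j<i$. By (1), $g_i\le D(d(v_i,v_j)+\Delta_{i-1})$. Since $\Delta_{i-1}>0$,
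$$d(v_i,v_j)\ge\frac{g_i}D-\Delta_{i-1}\ge\Big(\frac L{2D^2}-1\Big)\Delta_{i-1}>cn\,\Delta_{i-1}.\qquad∎$$
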